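# Interval-Constrained Brownian Meanders: Short Proofs of the Sampling Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the position at time $t$ of a Brownian motion started at $0$ and conditioned to stay in $[0,a]$. Herbei and Somnath sample this variable exactly by means of two envelopes for its density. We give a shorter proof of their envelope theorem, in a stronger form. The small-time envelope follows from an inclusion of events, which also shows that its infinite correction series can be deleted. The large-time envelope is a termwise comparison with the first eigenfunction. We also prove their monotonicity theorem for the acceptance rate by checking the sign of one derivative. The sharper envelopes give an exact sampler with no mixture step, whose acceptance rate exceeds $84\%$ for all $a$ and $t$.

## 1 Introduction

The densities of Brownian motion confined to an interval are given by infinite series. Devroye's series method [4] turns such a series into an exact sampler, provided that one has a tractable function dominating its sum. For a starting point inside the interval, this was carried out by Devroye [5] and by Herrmann and Zucca [8]. Herbei and Somnath [7] treat a starting point on the boundary, where the conditioned process is a Brownian meander with bounded maximum. Their main theorem [7, Theorem 1] supplies two envelopes, on which all their algorithms with a boundary endpoint depend. Their other theorem [7, Theorem 2] states that the acceptance rate of the large-time envelope is monotone. Our aim is to give simpler proofs of both results, with the same constants and over the full parameter ranges.

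In [7], the small-time envelope is obtained by splitting the image series in two, determining the sign of one part by pairing, and estimating the two tails of the other. We avoid these estimates altogether. The series is a multiple of the density of the meander's endpoint on the event that the path stays below $a$, and dropping that event can only increase the density. The large-time envelope already has a brief proof, which we retain with a sharper sine inequality. The monotonicity theorem is proved in [7] through an auxiliary random variable, a covariance identity, a covariance inequality and bounds on a mean. We instead cancel a power of $e^{-\pi^2t/(2a^2)}$ from a quotient, after which its numerator and denominator move in opposite directions.

The two comparisons behind our envelopes are known in related settings. The ratio of the image series to its central term is the probability that a Bessel bridge stays below a level. It is used in this form, together with alternating series bounds, by Beskos, Papaspiliopoulos and Roberts [1] and by Pollock, Johansen and Roberts [10]; see also Chen and Huang [2]. An equivalent inequality between exit-time densities appears in Chi [3, proof of Proposition 2]. The sine comparison is the one used for interior starting points in [8, Section 1.2]. What we add is the observation that these comparisons give the envelope theorem at once, an elementary termwise alternative to the first of them, and the short proof of monotonicity.

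Section 2 fixes the notation and records the two classical formulas that we use. Section 3 states the theorems and describes the resulting sampler, and Section 4 concludes. The proofs are collected in the Appendix. None of them relies on a result of [7].

## 2 Preliminaries

Fix $a,t>0$, and let $\mathsf U,\mathsf U'$ denote independent ${\rm Uniform}(0,1)$ variates. Put

$$
\alpha=\frac{\pi^2t}{2a^2},\qquad \beta=\frac{a^2}{2t}=\frac{\pi^2}{4\alpha},\qquad r(u)=u\,e^{-u^2/(2t)},
$$

and

$$
S(\alpha)=\sum_{n\ge1}n^2e^{-\alpha n^2},\qquad N(\alpha)=\sum_{n\ge1,\ n\text{ odd}}e^{-\alpha n^2}.
$$

The function to be bounded is

$$
h(y;t,a)=\sum_{n=-\infty}^{\infty}r(2na+y),\qquad 0\le y\le a. \tag{2.1}
$$

All series in $y$ below have Gaussian decay in $n$, uniformly on $[0,a]$. Their sums are therefore continuous, and they may be rearranged, differentiated and integrated term by term.

Let $\{W^{\rm me}_s,\ 0\le s\le t\}$ be a Brownian meander, and let $M$ be its maximum. The joint law found by Durrett and Iglehart [6] is

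$$
\mathbb P(W^{\rm me}_t\le y,\ M\le a)=\sum_{n=-\infty}^{\infty}\Big[e^{-(2na)^2/(2t)}-e^{-(2na+y)^2/(2t)}\Big],\qquad 0\le y\le a. \tag{2.2}
$$

Letting $a\to\infty$ gives the familiar Rayleigh law $\mathbb P(W^{\rm me}_t\le y)=1-e^{-y^2/(2t)}$. In terms of densities,

$$
t\,\mathbb P(W^{\rm me}_t\in dy,\ M\le a)=h(y;t,a)\,dy,\qquad t\,\mathbb P(W^{\rm me}_t\in dy)=r(y)\,dy. \tag{2.3}
$$

This is how $h$ enters the sampling problem, both here and in [7]: it is proportional to the density of $W^{\rm me}_t$ given $M\le a$.

The second classical formula is the Jacobi theta identity. As recalled in Appendix A, it gives

$$
h(y;t,a)=K\sum_{n\ge1}n\,e^{-\alpha n^2}\sin\frac{n\pi y}{a},\qquad K=4a\,(\alpha/\pi)^{3/2}. \tag{2.4}
$$

Setting $y=a$ in (2.2), or integrating (2.4), we get two expressions for the total mass:

$$
\int_0^a h(y;t,a)\,dy=t\Big[1+2\sum_{n\ge1}(-1)^ne^{-\beta n^2}\Big]=\frac{2aK}{\pi}\,N(\alpha). \tag{2.5}
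$$

## 3 Exact Extrapolation from the Boundary: Envelopes and Acceptance Rates

### 3.1 Envelopes under survival

We begin with the main result. Inequalities (3.1) and (3.2) are Theorem 1 of [7], and (3.3) sharpens both.

**Theorem 1.** *For all $a,t>0$ and $y\in[0,a]$,*

$$
h(y;t,a)\le y\,e^{-y^2/(2t)}+y\sum_{n\ge1}e^{-\beta n^2} \tag{3.1}
$$

*and*

$$
h(y;t,a)\le 4\pi^{-1/2}\alpha^{3/2}\,S(\alpha)\,\min\{y,a-y\}. \tag{3.2}
$$

*In fact,*

$$
h(y;t,a)\le y\,e^{-y^2/(2t)}\qquad\text{and}\qquad h(y;t,a)\le K\,S(\alpha)\sin\frac{\pi y}{a}. \tag{3.3}
$$

*Proof.* See Appendix B. ∎

The acceptance rate of a rejection sampler is the mass of the target divided by the mass of the envelope. The triangular envelope (3.2) has mass $\pi aKS(\alpha)/4$. By (2.5), its acceptance rate is

$$
A_2(\beta)=\frac{1+2\sum_{n\ge1}(-1)^ne^{-\beta n^2}}{\tfrac14\pi^{5/2}\beta^{-1/2}S(\alpha)}=\frac{8}{\pi^2}\,\frac{N(\alpha)}{S(\alpha)},\qquad \alpha=\frac{\pi^2}{4\beta}. \tag{3.4}
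$$

Theorem 2 of [7] asserts that $A_2$ decreases on $(0,\beta_0]$, where $\beta_0\approx2.27$ is the point at which that paper switches envelopes. The following statement contains it.

**Theorem 2.** *The function $A_2$ is strictly decreasing for $0<\beta\le\pi^2/(4\log2)\approx3.56$.*

*Proof.* See Appendix C. ∎

### 3.2 A sampler without mixtures

Both envelopes in (3.3) can be sampled by inversion. We switch between them at $a=2\sqrt t$, the threshold used by Devroye [5] for interior starting points.

> **Algorithm 1.** Exact simulation of $W^{\rm me}_t$ given $M\le a$.
>
> 1. Draw fresh variates $\mathsf U,\mathsf U'$.
> 2. If $a\ge2\sqrt t$, set $Y=\sqrt{-2t\log\big(1-\mathsf U'(1-e^{-\beta})\big)}$ and $E=r(Y)$.
> 3. If $a<2\sqrt t$, set $Y=(a/\pi)\arccos(1-2\mathsf U')$ and $E=KS(\alpha)\sin(\pi Y/a)$.
> 4. If $\mathsf UE\le h(Y;t,a)$, output $Y$. Otherwise go to Step 1.

In either case $Y$ has density proportional to the chosen envelope on $[0,a]$. By Theorem 1, the output has density proportional to $h$. We now bound the acceptance rate.

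**Case I:** $a\ge2\sqrt t$, that is, $\beta\ge2$. The envelope has mass $t(1-e^{-\beta})$. The alternating series in (2.5) shows that $h$ has mass at least $t(1-2e^{-\beta})$. The acceptance rate is therefore at least

$$
\frac{1-2e^{-\beta}}{1-e^{-\beta}}=1-\frac1{e^\beta-1}\ge1-\frac1{e^2-1}>0.84.
$$

**Case II:** $a<2\sqrt t$, that is, $\alpha>\pi^2/8$. Put $\delta=4e^{-3\alpha}$. This is smaller than Devroye's constant $4e^{-3\pi^2/8}<0.1$. Since $n\le2^{n-1}$ and $n^2-1\ge3(n-1)$ for integers $n\ge1$,

$$
n^2e^{-\alpha n^2}\le e^{-\alpha}\delta^{\,n-1}. \tag{3.5}
$$

The envelope has mass $2aKS(\alpha)/\pi$, so by (2.5) the acceptance rate is

$$
\frac{N(\alpha)}{S(\alpha)}\ge\frac{e^{-\alpha}}{e^{-\alpha}/(1-\delta)}=1-\delta>0.90.
$$

Thus Algorithm 1 accepts with probability above $0.84$ for all $a,t$, compared with the guarantee of $0.70$ in [7]. The same bounds show that the rate tends to $1$ when $t/a^2$ tends to $0$ or to $\infty$.

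### 3.3 Some computational remarks

Step 4 can be decided from finitely many terms. In Case I, write

$$
h(y;t,a)=r(y)-r(2a-y)+r(2a+y)-r(4a-y)+\cdots .
$$

From the second term on, the arguments are nondecreasing and at least $a\ge\sqrt t$. Since $r$ decreases on $[\sqrt t,\infty)$, consecutive partial sums enclose $h$.

In Case II, (3.5) shows that truncating either $KS(\alpha)$ or (2.4) after $m$ terms causes an error of at most $Ke^{-\alpha}\delta^m/(1-\delta)$. In both cases the two sides of Step 4 differ almost surely, so these bounds eventually separate them.

The interpolation procedures with a boundary endpoint [7, Algorithms 4–6] use exact draws from $h$ as proposals, and Algorithm 1 can supply these draws. Our acceptance bounds concern this inner step only. The outer rejection step of those procedures is unchanged.

## 4 Conclusion

The two envelopes for the constrained meander express two simple facts. Removing the upper barrier increases the unnormalized density, and the $n$th sine mode is at most $n$ times the first. Arguing from these facts gives the envelope theorem of [7] without its correction series. The mixture proposal, the truncated mixture weight and the analysis of that truncation are then no longer needed, and the guaranteed acceptance rate improves.

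## Appendix A. The Jacobi theta identity

For real $u$ and $z>0$, the identity reads [9, Chapter 20]

$$
\sum_{n=-\infty}^\infty e^{-(n+u)^2/z}=\sqrt{\pi z}\,\Big[1+2\sum_{n\ge1}e^{-\pi^2zn^2}\cos(2\pi nu)\Big].
$$

Take $u=y/(2a)$ and $z=t/(2a^2)=\alpha/\pi^2$, and apply $-t\,\partial/\partial y$. The left side becomes (2.1). The right side becomes the series (2.4), with constant $2t\sqrt{\pi\alpha}/a=K$.

## Appendix B. Proof of Theorem 1

By (2.3),

$$
h(y;t,a)\,dy=t\,\mathbb P(W^{\rm me}_t\in dy,\ M\le a)\le t\,\mathbb P(W^{\rm me}_t\in dy)=r(y)\,dy .
$$

Both densities are continuous, so $h\le r$ at every point of $[0,a]$. This is the first bound in (3.3), and it implies (3.1).

Next, let $\theta=\pi y/a\in[0,\pi]$. The addition formula gives $|\sin(n+1)\theta|\le|\sin n\theta|+\sin\theta$, and hence $|\sin n\theta|\le n\sin\theta$. By (2.4),

$$
h(y;t,a)\le KS(\alpha)\sin\theta\le \frac{\pi K}{a}\,S(\alpha)\min\{y,a-y\}.
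$$

Since $\pi K/a=4\pi^{-1/2}\alpha^{3/2}$, this proves the second bound in (3.3), and also (3.2). ∎

*Remark.* Inequality (3.1) can also be read directly from the series (2.1), without (2.2) or any other cited result. For $n\ne0$,

$$
r(2na+y)\le(2na+y)\,e^{-\beta(2n)^2},
$$

because setting $y=0$ in the exponent enlarges the Gaussian factor of each positive term ($n\ge1$) and shrinks that of each negative term ($n\le-1$). On summing, the contributions $2na$ cancel, and

$$
h(y;t,a)-r(y)\le 2y\sum_{n\ge1}e^{-\beta(2n)^2}\le y\sum_{n\ge1}e^{-\beta n^2}.
$$

The last step holds because $e^{-\beta(2n)^2}\le e^{-\beta(2n-1)^2}$.

## Appendix C. Proof of Theorem 2

Let $q=e^{-\alpha}=e^{-\pi^2/(4\beta)}$. It increases strictly with $\beta$, and the stated range is $0<q\le1/2$. The terms with $n=1$ in $S(\alpha)$ and $N(\alpha)$ coincide. Dividing both $S(\alpha)-N(\alpha)$ and $N(\alpha)$ by $q^4$ gives

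$$
\frac{S(\alpha)}{N(\alpha)}=1+\frac{\sum_{n\ge2}\big(n^2-\mathbf 1\{n\text{ odd}\}\big)\,q^{n^2-4}}{q^{-3}+\sum_{n\ge3,\ n\text{ odd}}q^{n^2-4}} .
$$

The numerator is a power series with nonnegative coefficients and constant term $4$, so it is positive and increasing. The denominator is positive and strictly decreasing, since its derivative is at most

$$
-3q^{-4}+\sum_{k\ge1}kq^{k-1}=-3q^{-4}+(1-q)^{-2}\le-48+4<0 .
$$

Thus $S(\alpha)/N(\alpha)$ increases strictly with $\beta$, and (3.4) gives the theorem. ∎
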